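\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ES}{\mathbf{E}_{\mathrm{SGD}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\K}{\mathbb{K}}

\title{A short proof of the generalization gap bound\\ for learning subtree pattern weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weisfeiler-Lehman kernels compare graphs through their subtree patterns. Nguyen, Nguyen and Mamitsuka learn weights for these patterns by a stochastic algorithm, and their main theorem bounds its generalization gap in terms of its uniform stability. The usual proof of such a bound has two stages: an estimate of the mean of the gap, and a martingale concentration inequality. We give a proof with one stage, in which the mean is estimated under an exponentially reweighted distribution. The proof takes less than a page and cites no concentration inequality. It yields the theorem with all of its constants, and in fact replaces its factor $nk_n+M$ by the smaller $\sqrt{M(nk_n+M)}$.
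\end{abstract}

\section{Introduction}
Molecules and many other relational data are naturally described by labeled graphs, and kernels built from Weisfeiler-Lehman (WL) subtree patterns are a common tool for classifying them. Since some patterns matter more than others for a given task, Nguyen, Nguyen and Mamitsuka \cite{NNM} attach a weight to each pattern and fit the weights by projected stochastic gradient descent (SGD) on pairs of graphs.

Their main theoretical result \cite[Theorem 9]{NNM} concerns the gap $\K_n$ between the true and the empirical error of the learned weights, averaged over the randomness of SGD. If the algorithm has uniform stability $k_n$ on $n$ examples and the loss lies in $[0,M]$, then with probability at least $1-\delta$,
\begin{equation}\label{target}
\K_n\le 2k_n+(nk_n+M)\sqrt{\frac2n\log\frac2\delta}.
\end{equation}
The proof follows Bousquet and Elisseeff \cite{BE}, whose argument is the simplest earlier one that we know for bounds of this kind. It estimates the mean of $\K_n$ and then controls the deviation from the mean by McDiarmid's inequality, which rests on a martingale decomposition.

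In this paper we show that the second stage is unnecessary. The estimate of the mean compares a training pair with a fresh pair. This comparison survives, at a cost linear in $\lambda$, when the distribution of the sample is reweighted by $e^{\lambda\K_n}$. The reweighted mean is the derivative of $\log\E e^{\lambda\K_n}$, so one integration and Markov's inequality give \eqref{target}.

Section 2 reviews earlier proofs and the ideas we take from them. Section 3 recalls the model of \cite{NNM}. Section 4 proves the bound, and Section 5 compares the proof with the classical one. The whole proof of \eqref{target} is in Subsection 4.3, which needs only the definitions of Subsections 4.1 and 4.2. For completeness we also derive the value of $k_n$ for SGD.

\section{Related work}
Throughout, $D_n=(z_1,\dots,z_n)$ consists of independent examples $z_i=(g_i,y_i)$ with distribution $\mathcal P$, where $g_i$ is a finite graph with discrete node labels and $y_i\in\{-1,1\}$. The set of such examples is countable, so no question of measurability arises. We review three ways of passing from stability to a tail bound.

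\subsection{Bounds based on bounded differences}
Bousquet and Elisseeff \cite{BE} bound the mean of the gap by exchanging a training example with a fresh one. They then bound the effect of one example on the gap and apply McDiarmid's inequality \cite{McD}. The scheme was adapted to losses on pairs for ranking \cite{AN} and metric learning \cite{JWZ}. The stability of SGD was established by Hardt, Recht and Singer \cite{HRS}, and for pairwise losses by Shen et al.\ \cite{SYYY}. We reuse the exchange and the sensitivity count of \cite{BE}, and the coupling of \cite{HRS}.

\subsection{Bounds based on stable selection}
The work closest to ours is by Feldman and Vondr\'ak \cite{FV18}. For a $k$-stable algorithm with a $[0,1]$-valued loss on single examples, they obtain the bound $8\sqrt{(2k+1/n)\log(8/\delta)}$. They draw many independent data sets, select one by the exponential mechanism of differential privacy, and show that the exchange argument survives the selection. This technique comes from adaptive data analysis \cite{BNSSSU}; see also \cite{SU}. The constant is too large to give \eqref{target}.

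Our argument can be read as theirs with the auxiliary data sets and the selection replaced by a reweighting of one data set. Deriving a differential inequality for the moment generating function by resampling is familiar from Chatterjee's work on exchangeable pairs \cite{Cha}. Other derivations of the rate of \cite{FV18} are reported in \cite[Section 1.1]{FV19}. One of them, due to Weinberger and Rakhlin and known to us only from that report, bounds the moment generating function through a second moment estimate.

\subsection{Bounds with optimal dependence on stability}
A nearly optimal dependence on the stability parameter was obtained in \cite{FV19,BKZ}, and for pairwise losses in \cite{LLK}. Nguyen-Cung and Nguyen \cite{NN} recently removed the remaining logarithmic factor for losses on single examples. These results have longer proofs and larger or unspecified constants, and we do not use them.

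\section{Learning subtree pattern weights}
This section restates the model of \cite{NNM}.

\subsection{Parametric distance and loss function}
Fix $H$ iterations of WL labeling and a set of $d$ labels. For graphs $g,g'$, the vector $\Z=\Z(g,g')\in\mathbb R^d$ has one entry for each label. This entry is $1/H$ times the smaller of the fractions of nodes of $g$ and of $g'$ carrying the label, so $\|\Z\|_2\le\|\Z\|_1\le1$. The distance with weights $\W$ is
\[
d_\W(g,g')=b-\langle\W,\Z(g,g')\rangle .
\]
The weights range over a product $\mathcal C$ of closed Euclidean balls, on which $0\le d_\W\le b$ is assumed. For $\sigma>0$, let $\phi$ be the smoothed hinge function given by $\phi(0)=0$ and $\phi'(s)=\min(1,\max(0,s/\sigma))$. With margins $\alpha_1\ge\alpha_2$, put
\[
V_1=\phi(\alpha_1-d_\W(g,g')),\qquad V_2=\phi(d_\W(g,g')-\alpha_2).
\]
For $z=(g,y)$ and $z'=(g',y')$, the loss $\ell(\W,z,z')$ equals $V_1$ if $y\ne y'$ and $V_2$ otherwise.

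\begin{lem}\label{loss}
Let $L=\sup_{g,g'}\|\Z(g,g')\|_2$, $\beta=L^2/\sigma$ and $M=\phi(\max(\alpha_1,b-\alpha_2))$. Fix $g,g'$ and let $V$ be $V_1$ or $V_2$, as a function of $\W$. Then $0\le V\le M$ on $\mathcal C$ and $\|\nabla V\|_2\le L$. Moreover, for all $\W,\W'$ there is $a\in[0,1/\sigma]$ with
\[
\nabla V(\W)-\nabla V(\W')=a\,\Z\Z^{T}(\W-\W').
\]
\end{lem}
\begin{proof}
The first claim holds because $\phi$ is nonnegative and nondecreasing. The others follow from the form $V(\W)=\phi(\mathrm{const}\pm\langle\W,\Z\rangle)$, since $\phi'$ takes values in $[0,1]$ and its difference quotients lie in $[0,1/\sigma]$.
\end{proof}

Thus $\ell$ is $L$-Lipschitz and $\beta$-smooth, and these are the least such constants on $\mathbb R^d$. (Their values are interchanged in the statement of \cite[Lemma 3]{NNM}.) For $\alpha_1\ge\sigma$, as in the experiments of \cite{NNM}, we get the value $M=\max(\alpha_1,b-\alpha_2)-\sigma/2$ given there.

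\subsection{The stochastic learning algorithm}
The algorithm starts from the all-ones vector and takes $T\ge1$ steps with learning rate $\mu$. Each step draws two positions $i,j$ uniformly from $\{1,\dots,n\}$, independently of the data, and sets
\begin{equation}\label{sgd}
\W\leftarrow\mathrm{proj}_{\mathcal C}\bigl[\W-\mu\nabla\ell(\W,z_i,z_j)\bigr].
\end{equation}
We write $\W(D)$ for the output on a data set $D$, and $\W_n=\W(D_n)$. The pseudocode in \cite{NNM} chooses between $V_1$ and $V_2$ in the opposite way from the definition of $\ell$. Our proofs apply to either choice.

\section{Theoretical Guarantees: A Direct Bound on the Gap}
We first fix notation and record the stability of SGD (Theorem \ref{stab}). We then prove the main result (Theorem \ref{main}) for an arbitrary stability constant.

\subsection{Setup and notations}
\textbf{Errors.} With $z,z'$ drawn independently from $\mathcal P$, the generalization error and the empirical error are
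\[
R(\W)=\E_{z,z'}\,\ell(\W,z,z'),\qquad R_{D_n}(\W)=\frac1{n^2}\sum_{i,j=1}^n\ell(\W,z_i,z_j).
\]
\textbf{Expected gap.} Let $\ES$ denote the average over the randomness of the algorithm, and put
\[
f_D(z,z')=\ES\,\ell(\W(D),z,z'),\qquad r(D)=\E_{z,z'}f_D(z,z').
\]
The quantity to be bounded is the following function of $D=D_n$:
\begin{equation}\label{gap}
\K_n=\ES\bigl[R(\W_n)-R_{D_n}(\W_n)\bigr]=\frac1{n^2}\sum_{i,j=1}^n\bigl(r(D)-f_D(z_i,z_j)\bigr).
\end{equation}

\subsection{Uniform stability of the algorithm}
\begin{defn}
An algorithm is \emph{$k_n$-uniformly stable} if $|f_D(z,z')-f_{D'}(z,z')|\le k_n$ for all $z,z'$ and all data sets $D,D'$ of size $n$ that differ in one position.
\end{defn}

The main theorem takes this property as its hypothesis. For SGD it follows from the next lemma, whose short proof is in the appendix. The condition on $\mu$ is the one used in the proof of \cite[Lemma 4]{NNM}.

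\begin{lem}\label{params}
Let $\mu\le2/\beta$, and let $D,D'$ differ in one position. If \eqref{sgd} is run on both with the same random positions, then $\ES\|\W(D)-\W(D')\|_2\le4\mu TL/n$.
\end{lem}

\begin{thm}[{\cite[Theorem 5]{NNM}}]\label{stab}
For $\mu\le2/\beta$, algorithm \eqref{sgd} is $k_n$-uniformly stable with $k_n=4\mu TL^2/n$.
\end{thm}
\begin{proof}
The loss is $L$-Lipschitz in $\W$, so this follows from Lemma \ref{params}.
\end{proof}

\subsection{Bound on the generalization gap}
We need one elementary fact: exponential reweighting moves a mean slowly. Its proof is the usual computation behind Hoeffding's lemma, with a covariance in place of a variance.

\begin{lem}\label{tilt}
Let $X$ and $Y$ take values in intervals of lengths $p$ and $q$. Then for $\lambda\ge0$,
\[
\E\bigl[(\E X-X)\,e^{\lambda Y}\bigr]\le\frac{pq}{4}\,\lambda\,\E e^{\lambda Y}.
\]
\end{lem}
\begin{proof}
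Let $u(t)=\E[Xe^{tY}]/\E e^{tY}$. Then $u'(t)$ is the covariance of $X$ and $Y$ under the probability measure with density $e^{tY}/\E e^{tY}$. Under any measure their standard deviations are at most $p/2$ and $q/2$, so $|u'(t)|\le pq/4$. Hence $u(0)-u(\lambda)\le\lambda pq/4$, which is the claim.
\end{proof}

\begin{thm}\label{main}
Suppose that the algorithm is $k_n$-uniformly stable and that the loss of its output lies in $[0,M]$, where $M>0$. Then for $0<\delta\le1$, with probability at least $1-\delta$,
\begin{equation}\label{result}
\ES\bigl[R(\W_n)-R_{D_n}(\W_n)\bigr]\le 2k_n+\sqrt{M(nk_n+M)}\,\sqrt{\frac2n\log\frac2\delta}.
\end{equation}
In particular \eqref{target} holds, since $\sqrt{M(nk_n+M)}\le nk_n+M$.
\end{thm}
\begin{proof}
Write $\K=\K_n$, $k=k_n$ and $v=M(k+M/n)$, and let $\lambda\ge0$.

\emph{One pair.} Fix $i\ne j$ and freeze all examples except $z_i,z_j$. Let $\E'$ be the expectation over these two, and let $X=f_D(z_i,z_j)\in[0,M]$. Replacing $z_i,z_j$ changes the function $f_D$ by at most $2k$ at every point. This has two consequences.
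\begin{itemize}
\item[(a)] $r(D)\le\E'X+2k$. Indeed, let $D'$ be $D$ with fresh examples $z,z'$ in positions $i,j$, and average $f_D(z,z')\le f_{D'}(z,z')+2k$ over $z,z'$.
\item[(b)] $\K$ ranges in an interval of length $4k+4M/n$. Indeed, $r(D)$ moves by at most $2k$. So does each of the $n^2$ empirical losses, apart from at most $4n$ that involve position $i$ or $j$, and these move by at most $M$.
\end{itemize}
By (a), and then by Lemma \ref{tilt} with $Y=\K$ and (b),
\begin{equation}\label{pair}
\E'\bigl[(r(D)-f_D(z_i,z_j))\,e^{\lambda\K}\bigr]
\le\E'\bigl[(2k+\E'X-X)\,e^{\lambda\K}\bigr]
\le(2k+v\lambda)\,\E'e^{\lambda\K}.
\end{equation}

\emph{All pairs.} Let $\psi(\lambda)=\log\E e^{\lambda\K}$. Take expectations in \eqref{pair} and sum over the pairs in \eqref{gap}, bounding each of the $n$ terms with $i=j$ by $M$. This gives
\[
\psi'(\lambda)=\frac{\E[\K e^{\lambda\K}]}{\E e^{\lambda\K}}\le2k+\Bigl(1-\frac1n\Bigr)v\lambda+\frac Mn .
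\]
Integrating from $\psi(0)=0$, and using $M\lambda-v\lambda^2/2\le M^2/(2v)\le n/2$, we get
\[
\psi(\lambda)\le2k\lambda+\frac{v\lambda^2}2+\frac1n\Bigl(M\lambda-\frac{v\lambda^2}2\Bigr)\le2k\lambda+\frac{v\lambda^2}2+\frac12 .
\]
For $\epsilon=\sqrt{2v\log(2/\delta)}$ and $\lambda=\epsilon/v$, Markov's inequality yields
\[
\Pr[\K>2k+\epsilon]\le e^{\psi(\lambda)-\lambda(2k+\epsilon)}\le e^{1/2-\epsilon^2/(2v)}=\frac{\sqrt e}{2}\,\delta<\delta.\qedhere
\]
\end{proof}

For SGD, Theorem \ref{stab} gives $nk_n=4\mu TL^2$. With $L$, $M$ and $\delta$ fixed, the right side of \eqref{result} therefore tends to $0$ whenever $\mu T=o(n)$, whereas \eqref{target} requires $\mu T=o(\sqrt n)$. This improved rate is the pairwise analogue of the one in \cite{FV18}.

\section{Conclusion and Discussion}
We have proved the main theorem of \cite{NNM} from the single estimate \eqref{pair}. Of the classical proof, we keep the sensitivity count, Markov's inequality, and a lemma of the same size as Hoeffding's. The martingale, the bounds on its increments and the iterated conditioning that make up the rest of McDiarmid's inequality are gone. The separate lemma on the mean is gone as well, since it is the case $\lambda=0$ of \eqref{pair}.

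The proof also accounts for the terms with $i=j$, to which the exchange argument does not apply. They are overlooked in the bound $\E\K_n\le2k_n$ of \cite[Lemma 7]{NNM}. An algorithm with constant output $\W$ has $k_n=0$ and $\E\K_n=(R(\W)-\E_z\ell(\W,z,z))/n$, which is positive if the loss vanishes on the diagonal and $R(\W)>0$. The classical proof thus needs a further correction. In ours these terms cost the factor $\sqrt e<2$, so the theorem of \cite{NNM} is correct as stated.

Finally, Theorem \ref{main} uses nothing about graphs or SGD. It holds for every uniformly stable algorithm with a bounded pairwise loss.

\begin{thebibliography}{99}
\bibitem{AN} S. Agarwal and P. Niyogi. Generalization bounds for ranking algorithms via algorithmic stability. \emph{JMLR} 10, 2009.
\bibitem{BNSSSU} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
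\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR} 2, 2002.
\bibitem{BKZ} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020. arXiv:1910.07833.
\bibitem{Cha} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 2007. arXiv:math/0604352.
\bibitem{FV18} V. Feldman and J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018. arXiv:1812.09859.
\bibitem{FV19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019. arXiv:1902.10710.
\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{JWZ} R. Jin, S. Wang and Y. Zhou. Regularized distance metric learning: theory and algorithm. \emph{NIPS}, 2009.
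\bibitem{LLK} Y. Lei, A. Ledent and M. Kloft. Sharper generalization bounds for pairwise learning. \emph{NeurIPS}, 2020.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{NNM} D. H. Nguyen, C. H. Nguyen and H. Mamitsuka. Learning subtree pattern importance for Weisfeiler-Lehman based graph kernels. arXiv:2106.04739, 2021.
\bibitem{NN} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{SYYY} W. Shen, Z. Yang, Y. Ying and X. Yuan. Stability and optimization error of stochastic gradient descent for pairwise learning. arXiv:1904.11316, 2019.
\bibitem{SU} T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{params}}
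\begin{proof}
This is the coupling argument of \cite{HRS}. Projection onto the closed convex set $\mathcal C$ does not increase distances, so it suffices to examine the gradient steps.

If a step avoids the position where $D$ and $D'$ differ, then by Lemma \ref{loss} it multiplies the difference of the two iterates by $I-\mu a\Z\Z^T$. The eigenvalues of this symmetric matrix lie in $[1-\mu\beta,1]\subseteq[-1,1]$, so the distance does not grow. Any other step increases the distance by at most $2\mu L$, because both gradients have norm at most $L$. The two runs start at the same point, and the expected number of steps of the second kind is at most $2T/n$.
\end{proof}

\end{document}
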